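# Listening to the Dissenters: Sharp Accuracy Limits of Collaborative Medical Prediction with Privately Tuned Doctors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A collaborative medical prediction platform combines one number from each of $m$ doctors, who hold $n$ records each and keep their models private. The accuracy guarantee of Lin, Liu and Wang (2025) requires every doctor to smooth at the level the platform asks for. We determine how far this requirement can be relaxed. Each doctor complies independently with probability at least $\alpha$, and otherwise uses a local average that smooths no more than is optimal in solo practice. We consider $r$-Hölder regression in dimension $d$ with symmetric, log-concave, sub-Gaussian noise, where $r\le1$, $N=mn$ and $N^{\epsilon}\le m\le N^{2r/(2r+d)-\epsilon}$. Apart from the error caused by perturbing the query, the minimax squared error has exact order

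$$\min\Big\{\Big(\frac{\log(e/\alpha)}{\alpha^{4/3}mn}\Big)^{\frac{2r}{2r+d}},\ \Big(\frac{\log(e/\alpha)}{(\alpha m)^{4/3}n}\Big)^{\frac{6r}{8r+3d}}\Big\}$$

whenever this is below a small multiple of the single-doctor rate. Otherwise collaboration gains at most a constant factor. Thus any fixed fraction of compliant doctors suffices for the pooled-data rate, although averaging fails already at $\alpha=1/2$. The optimal rule ignores the replies closest to the consensus. We also determine, up to logarithmic factors, what any given population of nearest-neighbour doctors can gain over solo practice, and we show that a shape condition on the noise is necessary.

## 1. Introduction

A collaborative medical prediction platform (CMPP) forwards a patient's query to many doctors and merges their answers. Patients wish to hide their attributes, and doctors wish to hide how they reach a prediction. Lin, Liu and Wang (2025) proposed a design addressing both wishes. Their TQMA mechanism rounds the query to the midpoint of a dyadic cell. Each doctor answers with a local average of his or her own records. Their BSTD mechanism then permutes the answers, and the platform averages them.

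Averaging reduces variance but not bias. The doctors must therefore smooth much less than they would alone, and the analysis assumes that all their bandwidths have the same, correct order. This is a strong demand in a platform built to keep models private. A doctor may keep the solo bandwidth or overcorrect. As those authors observe, a doctor may not even know his or her own model.

We ask how accurate the platform can be when only an unidentified fraction of the doctors is correctly tuned.

### 1.1. Road-map and Our Approach

We describe a doctor by a *size*, the effective number of records averaged. A large size gives a reply with small variance and possibly large bias. Doctors of large size agree closely with one another, yet can all be wrong by the same amount. A widely scattered reply comes from few nearby records and is almost unbiased.

We therefore test a candidate prediction by comparing the numbers of replies on its two sides, after removing a *dead zone* around it. Running this test at all scales gives a rule that needs no knowledge of the doctors' sizes. One further step gives the sharp rate.

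The matching lower bound uses two kinds of noncompliant doctors. One kind forms a tight cluster that carries no information and covers the centre of the reply distribution. The other forms a wide background that covers the tails.

### 1.2. Related Work

On the regression side, Chang, Lin and Wang (2017) analysed divide-and-conquer local averaging with a common bandwidth. Lin et al. (2025) allow different algorithms, with bandwidths of a common order. Szabó and van Zanten (2019) showed that local tuning can ruin distributed estimators, and Cai and Wei (2022) studied the communication cost of adaptation. In these works the local procedures are specified by the analyst. Here most of them are neither controlled nor observed.

On the aggregation side, the closest problem is to estimate a common mean from observations with unknown, unequal variances (Chierichetti et al. 2014; Devroye et al. 2023). Suppose a fraction $\alpha\ge m^{-3/4}$ of $m$ Gaussian observations has variance at most one. The optimal squared error is then $1/(m\alpha^{4/3})$ up to logarithms, by the lower bound of Liang and Yuan (2020) and the upper bound of Compton and Valiant (2024). Compton and Valiant (2025) and Han, Shetty and Shkrob (2026) give instance-wise guarantees.

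We borrow from this literature. The exponent $4/3$ and the wide background are due to Liang and Yuan. Comparing counts in mirror-image intervals, and playing a short window against a median-type statistic, are ideas of Compton and Valiant. Our choice among scales is in the spirit of Lepski (1990).

Those guarantees require a common centre, so that small variance means high quality. In our problem the centres differ, and the most concentrated replies can be the most biased. Substituting the common-mean rate into the usual bias–variance balance would suggest the error $(\alpha^{4/3}N)^{-2r/(2r+d)}$. We show that this guess is too small by a logarithmic factor in one regime and can be too large by a polynomial factor in the other.

### 1.3. Our Contributions

The model and its restrictions are given in Section 2.

- *Methodology development.* We construct synthesis rules that use one unlabelled number per doctor. They are symmetric, so no swapping of the replies affects them.
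- *Theoretical novelty.* We find the minimax error up to constants, jointly in the compliance rate and the TQMA depth, throughout the range where collaboration beats a single doctor (Theorem 1). We complement this with bounds for each population (Theorem 2) and an impossibility result for general bounded noise (Proposition 3).
- *Management implication.* In this model the platform need not audit anyone's tuning. Collaboration starts to pay when the number of compliant doctors exceeds $\min\{m,n^{2r/(2r+d)}\}^{1/4}\log^{3/4}N$ in order.

### 1.4. Organization

Section 2 presents the model and two limitations of the existing design. Section 3 formulates the problem and describes the new rules. Section 4 states the main results, and Section 5 concludes. Algorithms and proofs are in the appendices.

## 2. Privacy and Tuning Issues of CMPP

Each of $m$ doctors holds $n$ independent records $(X,Y)$ with $Y=f(X)+\varepsilon$ and $X\in[0,1]^d$. Different doctors' records are independent. Fix $r\in(0,1]$ and a constant $A\ge1$, and write

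$$N=mn,\qquad \Lambda=\log N,\qquad \gamma=\frac rd,\qquad \kappa=\frac{2r}{2r+d},\qquad L=\lceil An^{\kappa}\rceil .$$

The minimax squared error is of order $n^{-\kappa}$ for one doctor and $N^{-\kappa}$ for the pooled data.

**Assumption 1.** We have $|f|\le M$ and $|f(x)-f(x')|\le c_0\|x-x'\|^r$. The density of $X$ lies in $[p_{\min},p_{\max}]$, where $0<p_{\min}\le1\le p_{\max}$. For a fixed $\epsilon>0$, $N^\epsilon\le m\le N^{\kappa-\epsilon}$.

**Assumption 2.** The noise is independent of $X$ and has an unknown symmetric log-concave density with variance one. It satisfies $Ee^{t\varepsilon}\le e^{At^2/2}$ for all $t$.

Gaussian and uniform noise both qualify. Throughout, the constants $c,C$ depend only on $r,d,c_0,M,p_{\min},p_{\max},A,\epsilon$, and $N$ is sufficiently large in terms of these parameters.

**Definition 1 (size).** A local rule returns $\sum_iW_i(x)Y_i$, where the weights are nonnegative, sum to one, and depend only on $x$ and the covariates. It has size $\ell\in\{1,\dots,L\}$ if, for every $x$ and every admissible density, with probability at least $1-N^{-3}$,

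$$\frac1{A\ell}\le\sum_iW_i^2\le\frac A\ell,\qquad \sum_iW_i\|X_i-x\|^r\le A\Big(\frac{\ell\vee\Lambda^2}{n}\Big)^{\gamma}.\tag{1}$$

We take $A$ large enough for the five rules listed by Lin et al. (2025) to qualify (Lemma 1). The nearest-neighbour (KNN) rule with $\ell$ neighbours has size $\ell$. For $\ell\ge\Lambda^2$, so do the Gaussian, Laplace, Epanechnikov and partition rules with bandwidth $(\ell/n)^{1/d}$. The restriction $\ell\le L$ says that nobody smooths more than is optimal in solo practice, up to a constant.

**Definition 2 (population).** A population $\pi$ is a finitely supported distribution over pairs consisting of a size and a rule of that size. The doctors draw their pairs from $\pi$, independently of each other and of the data. We write $\pi(\ell)$ for the probability of size $\ell$.

TQMA of depth $k$ rounds each quasi-identifier coordinate of the query $x$ to the midpoint of its dyadic interval of length $2^{-k}$. We assume the first coordinate is a quasi-identifier. Let $Z_1,\dots,Z_m$ be the doctors' local averages at the rounded query $x^{(k)}$. The error of a synthesis rule $\mathcal S$ is

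$$\mathcal U(\mathcal S,\pi,k)=\sup E\big(\mathcal S(Z_1,\dots,Z_m)-f(x)\big)^2,$$

where the supremum is over $x$ and all models satisfying Assumptions 1 and 2. In our lower bounds $\mathcal S$ may be randomized, may know $x$, and sees the replies before any swapping. The bounds therefore also apply after BSTD.

### 2.1. The Limit of Query Perturbation

**Proposition 1.** *For every population of KNN doctors and every $\mathcal S$, we have $\mathcal U(\mathcal S,\pi,k)\ge c\,2^{-2rk}$.*

The pooled-data rate thus requires $k\ge\log_2N/(2r+d)-O(1)$. The proof works for any noise law. Theorem 1 of Lin et al. (2025) allows about half this depth, which is not enough: their own bound on the rounding error is of order $N^{-r/(2r+d)}$ at that depth.

### 2.2. The Limit of Averaging

With equal sample sizes, the synthesis of Lin et al. (2025) averages the replies with $|Z_j|\ge1/N$. Denote it by $\mathcal S_{\rm avg}$.

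**Proposition 2.** *For any size $\ell_*$, let $\pi$ consist of KNN doctors of sizes $\ell_*$ and $L$, with probability $1/2$ each. Then $\mathcal U(\mathcal S_{\rm avg},\pi,k)\ge c\,n^{-\kappa}$.*

If half the doctors keep their solo habits, averaging loses the whole benefit of collaboration, whatever the other half does.

## 3. Dead-Zone Synthesis Framework for CMPP

### 3.1. Problem Formulation: From Full to Partial Compliance

The platform prescribes a size $\ell_*$ and chooses a synthesis rule. Each doctor complies with probability at least $\alpha$, and the population is otherwise arbitrary. The best achievable error is

$$\mathcal R(\alpha,k)=\inf_{\ell_*,\,\mathcal S}\ \sup_{\pi:\ \pi(\ell_*)\ge\alpha}\ \mathcal U(\mathcal S,\pi,k).$$

Doctors report plain local averages and do not signal whether they comply. If the sizes were disclosed and $\alpha m\ge\Lambda^2$, averaging the compliant replies at the best prescription would give error $O((\alpha N)^{-\kappa}+2^{-2rk})$. The gap between this benchmark and $\mathcal R$ is a cost of keeping the tuning private.

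### 3.2. One-shot Synthesis with a Dead Zone

The elements of $\mathcal L=\{1,2,4,\dots,2^{\lceil\log_2L\rceil}\}$ are called *levels*. Put

$$a_\ell=\frac1{8\sqrt{A\ell}},\qquad R=50A .$$

At level $\ell$, a candidate $\mu$ is tested by comparing

$$\nu^\pm_\ell(\mu)=\#\{j:\ a_\ell<\pm(Z_j-\mu)\le Ra_\ell\}.$$

For $\mu$ near the truth, doctors of size much greater than $\ell$ fall in the dead zone $[\mu-a_\ell,\mu+a_\ell]$ and are ignored.

Algorithm 1 in Appendix A visits the levels from large to small. At each level it corrects the current estimate when the counts contradict it, so the less biased levels have the last word.

Algorithm 2 refines this estimate at the prescribed level. It adds to $\nu^+_\ell-\nu^-_\ell$ a multiple of the imbalance among all replies outside the dead zone. Any noisy doctor who adds variance to the first statistic then adds signal to the second.

## 4. Theoretical Verifications

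Define

$$\Phi(\alpha)=\min\Big\{\Big(\frac{\log(e/\alpha)}{\alpha^{4/3}mn}\Big)^{\frac{2r}{2r+d}},\ \Big(\frac{\log(e/\alpha)}{(\alpha m)^{4/3}n}\Big)^{\frac{6r}{8r+3d}}\Big\}.\tag{2}$$

**Theorem 1.** *Under Assumptions 1 and 2, for all $\alpha\in(0,1]$ and all depths $k$,*

$$\mathcal R(\alpha,k)\ \ge\ c\big(\min\{\Phi(\alpha),n^{-\kappa}\}+2^{-2rk}\big).$$

*This holds already for Gaussian noise, uniform covariates and KNN doctors. Conversely, if $\Phi(\alpha)\le c\,n^{-\kappa}$, then Algorithm 2 gives*

$$\mathcal R(\alpha,k)\ \le\ C\big(\Phi(\alpha)+2^{-2rk}\big).$$

The logarithm in (2) is caused by the biased majority. The dead zone must be about $\sqrt{\log(e/\alpha)}$ of their standard deviations wide before the compliant minority becomes visible.

The second entry of (2) is the smaller one exactly when $\Phi(\alpha)>1/m$. In that regime the worst background consists of doctors who quote a single record.

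**Corollary 1.** *In the setting of Theorem 1, let $N\to\infty$.*

*(i) $\mathcal R(\alpha,k)=O(N^{-\kappa})$ if and only if $\alpha$ is bounded away from zero and $k\ge\log_2N/(2r+d)-O(1)$.*

*(ii) If $2^{-2rk}=o(n^{-\kappa})$, then $\mathcal R(\alpha,k)=o(n^{-\kappa})$ if and only if*

$$\frac{\alpha m}{\min\{m,n^\kappa\}^{1/4}\log^{3/4}N}\to\infty .$$

We next drop the prescription and consider an arbitrary population. For a level $\ell$, let $\pi_\ell$ be the probability of a size in $(\ell/2,\ell]$, and set

$$\Gamma_\ell=\sum_{\ell'\in\mathcal L,\ \ell'\le\ell}\pi_{\ell'}\sqrt{\ell'},\qquad I_\ell=\frac{\pi_\ell^2\,\ell^{3/2}}{\Gamma_\ell},\qquad \mathcal E(\pi)=\min_{\ell\in\mathcal L}\Big\{\Big(\frac\ell n\Big)^{2\gamma}+\frac1{mI_\ell}\Big\}.$$

Here $I_\ell=0$ if $\pi_\ell=0$. The quantity $I_\ell\le\ell\pi_\ell$ is the precision supplied by level $\ell$, discounted by the noisier replies that mask it.

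**Theorem 2.** *Let Assumptions 1 and 2 hold.*

*(i) The rule $\mathcal S_1$ of Algorithm 1 depends only on $A$, $M$ and $N$. For every population with $\mathcal E(\pi)\le c\,n^{-\kappa}/\Lambda^2$,*

$$\mathcal U(\mathcal S_1,\pi,k)\le C\big(\Lambda^2\mathcal E(\pi)+2^{-2rk}\big).$$

*(ii) For every population of KNN doctors and every rule $\mathcal S$, even one that knows $\pi$,*

$$\mathcal U(\mathcal S,\pi,k)\ge c\big(\min\{\Lambda^{-2}\mathcal E(\pi),n^{-\kappa}\}+2^{-2rk}\big).$$

Lin et al. (2025) assume only bounded noise with mean zero. Theorem 1 cannot be extended to that class.

**Proposition 3.** *Replace Assumption 2 by the condition that the noise is independent of $X$, has mean zero and is bounded by $M$. Then $\mathcal R(\alpha,k)\ge c/m$ for every $\alpha\le1/3$.*

In that case the platform does no better than if each doctor held one record.

## 5. Conclusions and Extensions

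Under Assumptions 1 and 2, the requirement that all doctors be correctly tuned can be weakened to any fixed fraction without losing the pooled-data rate, and no further. For smaller fractions, (2) gives the exact order of the loss until the single-doctor rate is reached.

Three questions are left open. We do not treat doctors who smooth far beyond their solo optimum, since their bias can exceed the dead zone. We consider one query, whereas repeated queries might reveal who complies. Finally, our rules are compatible with any swapping mechanism, but we make no claim about how well swapping itself resists model extraction.

## References

Cai TT, Wei H (2022) Distributed nonparametric function estimation: Optimal rate of convergence and cost of adaptation. *Ann. Statist.* 50.

Chang X, Lin SB, Wang Y (2017) Divide and conquer local average regression. *Electron. J. Stat.* 11.

Chierichetti F, Dasgupta A, Kumar R, Lattanzi S (2014) Learning entangled single-sample Gaussians. *Proc. SODA*.

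Compton S, Valiant G (2024) Near-optimal mean estimation with unknown, heteroskedastic variances. *Proc. STOC*. arXiv:2312.02417.

Compton S, Valiant G (2025) Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.

Devroye L, Lattanzi S, Lugosi G, Zhivotovskiy N (2023) On mean estimation for heteroscedastic random variables. *Ann. Inst. H. Poincaré Probab. Statist.* 59.

Han Y, Shetty A, Shkrob J (2026) An empirical Bayes perspective on heteroskedastic mean estimation. arXiv:2603.13499.

Hensley D (1980) Slicing convex bodies: Bounds for slice area in terms of the body's covariance. *Proc. Amer. Math. Soc.* 79.

Lepski OV (1990) On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35.

Liang Y, Yuan H (2020) Learning entangled single-sample Gaussians in the subset-of-signals model. *Proc. COLT*. arXiv:2007.05557.

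Lin SB, Liu X, Wang Y (2025) Striking the perfect balance: Preserving privacy while boosting utility in collaborative medical prediction platforms. arXiv:2507.11187.

Saumard A, Wellner JA (2014) Log-concavity and strong log-concavity: A review. *Statist. Surveys* 8.

Szabó B, van Zanten H (2019) An asymptotic analysis of distributed nonparametric methods. *J. Mach. Learn. Res.* 20.

Tsybakov AB (2009) *Introduction to Nonparametric Estimation*. Springer.

## Appendix A: Algorithms

**Algorithm 1: Multiscale dead-zone synthesis**

*Input:* the replies, in any order.

1. *Testing.* For each level $\ell$ and each $\mu\in N^{-1}\mathbb Z\cap[-M-1,M+1]$, compute $\sqrt{\nu_\ell^+(\mu)}-\sqrt{\nu_\ell^-(\mu)}$. Mark $\mu$ *too low* if this exceeds $5\sqrt\Lambda$, and *too high* if it is below $-5\sqrt\Lambda$.
2. *Bracketing.* Let $\underline\theta_\ell$ be the largest point marked too low at level $\ell$, or $-M-1$ if there is none. Let $\overline\theta_\ell$ be the smallest point marked too high, or $M+1$ if there is none.
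3. *Synthesis.* Start with $\hat\theta=0$. For the levels in decreasing order, replace $\hat\theta$ by the median of $\hat\theta,\underline\theta_\ell,\overline\theta_\ell$.

*Output:* $\hat\theta$.

**Algorithm 2: Refined synthesis for compliance rate $\alpha$**

1. *Prescription.* With $\Phi=\Phi(\alpha)$, let $\ell^\circ=n\Phi^{1/(2\gamma)}/\log(e/\alpha)$. Prescribe the power of two $\ell\in(\ell^\circ/2,\ell^\circ]$. Put $a=a_\ell$ and $\lambda=\max\{\alpha^{1/3},\ell^{-1/4}\}$.
2. *Pilot.* Compute $\hat\theta$ from the replies by Algorithm 1.
3. *Scoring.* Let $\Sigma(\mu)=\sum_j\psi(Z_j-\mu)$, where
$$\psi(t)=\operatorname{sgn}(t)\big(\mathbf 1\{a<|t|\le Ra\}+\lambda\mathbf 1\{|t|>a\}\big).$$

*Output:* the largest $\mu\in\sqrt\Phi\,\mathbb Z$ with $|\mu-\hat\theta|\le a/8$ and $\Sigma(\mu)>0$, or $\hat\theta$ if there is none.

## Appendix B: Proofs of Theoretical Results

### B.1. Preliminaries

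We use three standard tools.

- *Chernoff's bound.* A sum $T$ of independent $[0,1]$-valued variables satisfies $P(|\sqrt T-\sqrt{ET}|\ge\sqrt t)\le2e^{-t}$.
- *Le Cam's bound* (Tsybakov 2009, Chapter 2). Suppose two models have $f(x)=\pm\delta$ and their joint reply laws are within total variation $1/2$. Then every rule has squared error at least $\delta^2/4$ in one of them. The total variation between $m$-fold products is at most $\sqrt m\,d_H$, where $d_H^2=\int(\sqrt p-\sqrt q)^2$.
- *Log-concavity* (Hensley 1980; Saumard and Wellner 2014). Symmetric log-concave laws are closed under convolution. Such a density $p$ with variance $\sigma^2$ has a nondecreasing hazard rate and satisfies $1/(\sqrt{12}\sigma)\le p(0)\le1/\sigma$.

Write $\bar F$ for the upper tail of such a density. For $t,y\ge0$,

$$\bar F(t+y)\le e^{-y/(2\sigma)}\bar F(t),\qquad\text{and}\qquad p(t+y)\le p(t)/2\ \text{ if }y\ge4\sigma.\tag{3}$$

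The first inequality holds because the hazard rate on $[0,\infty)$ is at least $2p(0)$. The second follows from $p(t+y)p(0)\le p(t)p(y)$ and $p(y)\le1/(2y)\le p(0)/2$.

Assumption 1 gives

$$nN^{-\kappa/(2\gamma)}=N^\kappa/m\ge N^\epsilon,\qquad\text{and hence}\qquad(\Lambda^2/n)^{2\gamma}\le N^{-\kappa}.\tag{4}$$

We have $\mathcal E(\pi)\ge N^{-\kappa}$ because $I_\ell\le\ell$. Also $\Phi(\alpha)\ge N^{-\kappa}$, because $(\alpha m)^{4/3}n\le N^{1+\kappa/3}$ and $(1+\kappa/3)\frac{6r}{8r+3d}=\kappa$.

Define

$$\lambda(\ell)=\max\{\alpha^{1/3},\ell^{-1/4}\},\qquad J(\ell)=\alpha\ell\lambda(\ell)=\max\{\alpha^{4/3}\ell,\ \alpha\ell^{3/4}\}.$$

The function $t\mapsto mt\,J(nt^{1/(2\gamma)}/\log(e/\alpha))$ is the maximum of two increasing functions, which equal one at the two entries of (2) respectively. With $\ell^\circ$ as in Algorithm 2, it follows that

$$m\,\Phi\,J(\ell^\circ)=1.\tag{5}$$

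**Lemma 1.** *For large enough $A$, the five rules named after Definition 1 have the stated sizes.*

*Proof.* For KNN, $\sum W_i^2=1/\ell$. The ball about $x$ of radius $C((\ell\vee\Lambda^2)/n)^{1/d}$ has expected count at least $2(\ell\vee\Lambda^2)$. It therefore contains $\ell$ covariates except with probability $2e^{-c\Lambda^2}$.

For the other rules, let $h=(\ell/n)^{1/d}$ and let $\omega_i$ be the unnormalized kernel weight. For the partition rule, $\omega_i$ is the indicator of the cell of $x$ in a partition into equal cubes of side $1/\lceil1/h\rceil$. Each of

$$\sum_i\omega_i,\qquad\sum_i\omega_i^2,\qquad\sum_i\omega_i(\|X_i-x\|/h)^r$$

is a sum of bounded nonnegative independent variables, with mean of order $nh^d=\ell$. Except with probability $6e^{-c\ell}$, all three lie within a factor two of their means. This gives (1). ∎

### B.2. Lemmas for the upper bounds

Put $\theta=f(x^{(k)})$. Since $(\theta-f(x))^2\le C2^{-2rk}$, it suffices to estimate $\theta$. For real $\ell\ge1$, let

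$$B(\ell)=c_0A\big((\ell\vee\Lambda^2)/n\big)^\gamma .$$

Then $B(y\ell)\le yB(\ell)$ for $y\ge1$, and $B(\ell)\le C\ell^{-1/2}$ for $\ell\le L$.

Whenever (1) fails for a doctor of size $\ell'$, replace that reply by an independent $\mathcal N(\theta,1/\ell')$ variable. Both algorithms have bounded output, so this changes the error by $O(N^{-2})$.

The replies are now i.i.d. Conditionally on a doctor's rule and covariates, a reply of size $\ell'$ has the form $\theta+b+\xi$. Here $\xi$ is symmetric and log-concave with variance $\sigma^2$, and

$$|b|\le B(\ell'),\qquad \frac1{A\ell'}\le\sigma^2\le\frac A{\ell'},\qquad \bar F(t)\le e^{-\ell't^2/(2A^2)}\quad(t\ge0).$$

We call this conditional law a *component* of size $\ell'$.

Fix a level $\ell$, write $a=a_\ell$, and fix a candidate $\mu$. For a component, put $v=\theta+b-\mu$ and $T=v+\xi$, and define

$$V_1=P(a<|T|\le Ra),\qquad S_1=E[\operatorname{sgn}(T)\mathbf 1\{a<|T|\le Ra\}],$$

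$$V_2=P(|T|>a),\qquad S_2=E[\operatorname{sgn}(T)\mathbf 1\{|T|>a\}].$$

**Lemma 2.** *There are constants $c_1\in(0,1]$ and $K\ge1$ such that every component of size $\ell'$ satisfies the following.*

*(a) $vS_1\ge0$ and $V_1\le C\sqrt{\ell'/\ell}$.*

*(b) If $0\le v\le a$, then $S_2\ge c_1\frac va(V_1+aV_2)$. If also $\ell'>\ell/2$, then $S_1\ge c_1\frac va(V_1+\mathbf 1\{\ell'\le\ell\})$.*

*(c) Let $s\ge1$, $\ell'>Ks\ell$ and $\eta=c_1e^{-3s}/4$. Then $|b|\le a/4$ and $P(|\xi|>a/2)\le\eta$. If also $u=\theta-\mu$ lies in $[2B(Ks\ell),a/4]$, then $V_2\le\eta$ and $|S_1|+|S_2|\le\eta u/a$.*

*Proof.* (a) For $t,v\ge0$ we have $p(t-v)\ge p(t+v)$, and the case $v\le0$ is symmetric. Also $V_1\le2Ra/\sigma$.

(b) By symmetry of $p$,

$$S_2=\int_{a-v}^{a+v}p(t)\,dt,\qquad S_1=\int_{a-v}^{a+v}\big[p(t)-p(t+(R-1)a)\big]\,dt.\tag{6}$$

We have $V_1\le2\int_{a-v}^{Ra-v}p$, and $p$ is nonincreasing on $[a-v,\infty)$. Hence $S_2\ge vV_1/(Ra)$. By (3),

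$$S_2\ge(1-e^{-v/\sigma})\bar F(a-v).\tag{7}$$

Since $\sigma\le\sqrt A$, $v\le1$ and $\bar F(a-v)\ge V_2/2$, this gives $S_2\ge cvV_2$. The first claim follows.

If $\ell'>\ell/2$, then $\sigma\le12Aa$, so $(R-1)a\ge4\sigma$. Now (3) and (6) give $S_1\ge S_2/2$. If moreover $\ell'\le\ell$, then $\sigma\ge8a$, so $\bar F(a-v)\ge3/8$, and (7) gives $S_2\ge cv/a$.

(c) Put $y=\ell'/\ell>Ks$. For large $K$ we have $|b|\le Ca/\sqrt K\le a/4$. Also $\bar F(a/4)\le e^{-cy}$, and hence $p(a/2)\le(4/a)e^{-cy}$.

Under the condition on $u$, we have $|v|\le a/2$ and $|v|\le u+B(\ell')\le2yu$. Thus $V_2\le P(|\xi|>a/2)\le2e^{-cy}$. By (6),

$$|S_1|+|S_2|\le4|v|\,p(a/2)\le32\,ye^{-cy}\,u/a .$$

For large $K$, $32ye^{-cy}\le\eta$ whenever $y>Ks$ and $s\ge1$. ∎

**Lemma 3.** *For a suitable constant $C_1\ge1$, put $\beta_\ell=B(K\Lambda\ell)$ and $e_\ell=2\beta_\ell+C_1\sqrt{\Lambda/(mI_\ell)}$. If a level satisfies $e_\ell\le a_\ell/8$, then Algorithm 1 has $|\hat\theta-\theta|\le2e_\ell$ with probability at least $1-N^{-2}$.*

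*Proof.* Write $E\nu^\pm_\ell(\mu)=mq^\pm$. There are $O(N\Lambda)$ counts. With probability at least $1-N^{-2}$, all of them satisfy $|\sqrt{\nu^\pm}-\sqrt{mq^\pm}|\le2\sqrt\Lambda$. We work on this event.

*No false marks.* Take any level $\ell$ and any $\mu\ge\theta+\beta_\ell$. Components of size at most $K\Lambda\ell$ have $v\le0$, so $S_1\le0$. Larger components have $P(T>a)\le N^{-3}$, by Lemma 2(c) with $s=\Lambda$. Hence $q^+\le q^-+N^{-3}$, and $\mu$ is not marked too low. Together with the symmetric statement, this gives

$$\underline\theta_\ell\le\theta+\beta_\ell,\qquad\overline\theta_\ell\ge\theta-\beta_\ell\qquad\text{at every level.}\tag{8}$$

*Enough true marks.* Take the level in the statement. The hypothesis implies $m\pi_\ell\ge mI_\ell/\ell\ge1$. Since $e_\ell\ge1/N$, some grid point has $u=\theta-\mu\in[e_\ell,2e_\ell]\subset[2\beta_\ell,a/4]$. Components of size at most $K\Lambda\ell$ then have $u/2\le v\le a$.

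Let $H$ be $\pi_\ell$ plus the contribution to $q^++q^-$ of the sizes in $(\ell/2,K\Lambda\ell]$. Since $H\ge1/m$, the terms of order $N^{-3}$ from Lemma 2(c) are negligible. Lemma 2 therefore gives

$$q^+-q^-\ge c\,\frac uaH,\qquad q^++q^-\le C\big(H+\Gamma_\ell/\sqrt\ell\big).$$

The function $H\mapsto H/\sqrt{H+\Gamma_\ell/\sqrt\ell}$ is increasing. Using $H\ge\pi_\ell$ and $\pi_\ell\le\Gamma_\ell/\sqrt\ell$, we get

$$\sqrt{q^+}-\sqrt{q^-}\ge\frac{q^+-q^-}{\sqrt{2(q^++q^-)}}\ge c\,u\sqrt{I_\ell}.$$

For large $C_1$, the point $\mu$ is thus marked too low. By symmetry and (8), both $\underline\theta_\ell$ and $\overline\theta_\ell$ lie within $2e_\ell$ of $\theta$. So does the median computed at level $\ell$.

At each later level $\ell'<\ell$ we have $\beta_{\ell'}\le2e_\ell$. By (8), two of the three arguments of the median are at most $\theta+2e_\ell$, and two are at least $\theta-2e_\ell$. The bound is therefore preserved. ∎

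**Lemma 4.** *If a level $\ell$ has $\pi_\ell\ge\alpha$, then $I:=\max_{\ell'\le\ell}I_{\ell'}\ge cJ(\ell)$.*

*Proof.* Put $\Gamma_{1/2}=0$. For each level $\ell'\le\ell$ with $\pi_{\ell'}>0$,

$$\sqrt{\Gamma_{\ell'}}-\sqrt{\Gamma_{\ell'/2}}\le\frac{\pi_{\ell'}\sqrt{\ell'}}{\sqrt{\Gamma_{\ell'}}}\le\sqrt I\,(\ell')^{-1/4}.$$

The increment is zero at the other levels. Summing over all levels up to $\ell$ gives $\Gamma_\ell\le CI$.

Alternatively, the levels not exceeding the number $I$ contribute at most $\sqrt I$ to $\Gamma_\ell$. Summing the increments over the remaining levels gives $\sqrt{\Gamma_\ell}\le CI^{1/4}$.

Inserting these two bounds into $I\ge\alpha^2\ell^{3/2}/\Gamma_\ell$ yields $I\ge c\alpha\ell^{3/4}$ and $I\ge c\alpha^{4/3}\ell$. ∎

### B.3. A lemma for the lower bounds

For $0<\delta\le M$, let $h=(2\delta/c_0)^{1/r}$. Take points $x,x'$ whose open balls of radius $h$ are disjoint and lie in the cube. Define

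$$f(z)=\big(\delta-\tfrac{c_0}2\|z-x\|^r\big)_+-\big(\delta-\tfrac{c_0}2\|z-x'\|^r\big)_+ .\tag{9}$$

Both $f$ and $-f$ are admissible, and $f(x)=\delta$. Let $\tau$ exchange the two balls by reflection through $(x+x')/2$ and fix all other points. Then $\tau$ preserves the uniform distribution, and $f\circ\tau=-f$. Below, $\mathbf e$ denotes the first coordinate vector.

Let $\phi_\ell$ be the $\mathcal N(0,1/\ell)$ density, and put $w_\ell(t)=\sqrt\ell\,\phi_\ell(t)\sinh(\sqrt\ell|t|)$. A change of variables gives, for $t_0\ge0$,

$$\int_{|t|\ge t_0}\frac{w_\ell^2}{\phi_\ell}\le C\ell e^{-\ell t_0^2/4},\qquad\int w_\ell^2\le C\ell^{3/2}.\tag{10}$$

We also use the pointwise bound $\phi_{\ell'}\ge\sqrt{\ell'/\ell}\,\phi_\ell$ for $\ell'\le\ell$.

**Lemma 5.** *Let $\pi$ be a KNN population and let $\delta\le L^{-1/2}$. Put $\ell_0=2n(6h)^d=C_2n\delta^{1/\gamma}$, and suppose $\ell_0\ge\Lambda^2$. Define*

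$$g=\sum_{\ell=1}^L\pi(\ell)\phi_\ell,\qquad \mathcal F=\int\frac{\big(\sum_{\ell<\ell_0}\pi(\ell)w_\ell\big)^2}{g}.$$

*If $m\delta^2\mathcal F\le1/64$, then $\mathcal U(\mathcal S,\pi,k)\ge\delta^2/4$ for all $\mathcal S$ and $k$.*

*Proof.* Use Gaussian noise and uniform covariates. Choose $x=x^{(k)}\in[1/4,3/4]^d$, and take $x'=x+2h\mathbf e$ in (9). Under $\pm f$, a doctor of size $\ell$ replies $\pm U$ plus independent $\mathcal N(0,1/\ell)$ noise. Here $U$ is the average of $f$ over the $\ell$ nearest covariates, so $|U|\le\delta$.

Let $\Omega$ be the event that fewer than $\ell_0$ of this doctor's covariates lie within $3h$ of $x$. The expected number is at most $\ell_0/2$, so $P(\Omega^c)\le N^{-2}$. For $\ell\ge\ell_0$, replace $U$ by $U\mathbf 1_\Omega$. This changes each joint reply law by at most $1/N$ in total variation.

For these sizes, $U\mathbf 1_\Omega=\ell^{-1}\mathbf 1_\Omega\sum_{i=1}^nf(X_i)$. Applying $\tau$ to all covariates preserves $\Omega$ and reverses this sum. Hence the modified reply is symmetric, and it has the same law under $f$ and $-f$.

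For every size, $\ell U^2\le1$. Therefore

$$\phi_\ell(t-U)+\phi_\ell(t+U)=2\phi_\ell(t)e^{-\ell U^2/2}\cosh(\ell Ut)\ge\phi_\ell(t),$$

and, by convexity of $\sinh$ on $[0,\infty)$,

$$|\phi_\ell(t-U)-\phi_\ell(t+U)|\le2\phi_\ell(t)\sinh(\ell\delta|t|)\le2\delta w_\ell(t).$$

The modified reply densities $p_\pm$ thus satisfy

$$d_H^2\le\int\frac{(p_+-p_-)^2}{p_++p_-}\le4\delta^2\mathcal F .$$

The original joint laws are within total variation $1/4+2/N$, and Le Cam's bound applies. ∎

### B.4. Proofs of the propositions

**Proof of Proposition 1.** Take a point $z=z^{(k)}$ whose unrounded coordinates equal $1/2$. Let $x=z+2^{-k-2}\mathbf e$ and $x'=z-2^{-k-2}\mathbf e$, so that $x^{(k)}=z$. Use (9) with $\delta=\min\{M,\frac{c_0}22^{-r(k+2)}\}$.

The map $\tau$ preserves distances to $z$. With uniform covariates, every KNN reply at $z$ therefore has the same law under $f$ and $-f$. Le Cam's bound gives the claim. ∎

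**Proof of Proposition 2.** Use the model $+f$ and the modified replies from the proof of Lemma 5. Take $\delta=cn^{-\kappa/2}$, with $c$ so small that $\delta\le L^{-1/2}$ and $\ell_0\le L$. Each reply has density at most $\sqrt L$. Hence all replies pass the threshold $1/N$, except with probability $2m\sqrt L/N=o(1)$.

With probability $1-o(1)$, at least $m/4$ doctors have size $L$, and their replies are symmetric about zero. Every other reply is at most $\delta$ plus symmetric noise. Given the sizes, the average is then at most $3\delta/4$ plus a symmetric variable. The error is thus at least $\delta/4$ with probability at least $1/2-o(1)$. ∎

**Proof of Proposition 3.** Given $\ell_*$, take KNN doctors of size $\ell_*$ with probability $1/3$ and of size one with probability $2/3$. Let $\delta=c/\sqrt m$, and let $Q$ be the law on $\{\pm M/2\}$ with mean $3\delta$.

For a law $P$ on $[-M/2,M/2]$, let $\bar P$ be the law of the average of $\ell_*$ independent draws. A superscript minus denotes reflection about zero. The map $P\mapsto\frac12\bar P^-+\frac12Q$ is a $\frac12$-contraction in the 1-Wasserstein distance, so it has a fixed point $P$. Taking means shows that $P$ has mean $\delta$.

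Let the responses have law $P$, independently of the covariates. This is an admissible model with $f\equiv\delta$. Its reply law is

$$\tfrac13\bar P+\tfrac23P=\tfrac13\bar P+\tfrac13\bar P^-+\tfrac13Q .$$

The reflected model has $f\equiv-\delta$, and its reply law differs only in having $Q^-$ in place of $Q$. By convexity, the two laws satisfy $d_H^2\le\frac13d_H^2(Q,Q^-)\le C\delta^2$. Le Cam's bound applies when $c$ is small. ∎

### B.5. Proofs of the theorems

In the proofs of Theorem 1 and Corollary 1, write $s=\log(e/\alpha)$ and $\Phi=\Phi(\alpha)$. For $\alpha\le1/N$ we have $\Phi\ge1$. Since $\mathcal R$ is nonincreasing in $\alpha$, we may assume $\alpha\ge1/N$, so that $s\le1+\Lambda$.

**Proof of Theorem 1: lower bound.** By Proposition 1, it suffices to treat the first term. Fix a prescription $\ell_*$, and let $\delta^2=c_3\min\{\Phi,n^{-\kappa}\}$. Take $\ell_0$ from Lemma 5, and put

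$$\ell_1=\lceil\ell_0\rceil,\qquad\bar\ell=\ell_1/s .$$

For small $c_3$ we have $\delta\le L^{-1/2}$, $\ell_1\le L$ and $\bar\ell\le\ell^\circ$. By (4), $\ell_0\ge\Lambda^2$ and $\bar\ell\ge1$.

We construct a population with $\pi(\ell_*)\ge\alpha$ and $\mathcal F\le CJ(\bar\ell)$, where $C$ is absolute. Then (5) gives $m\delta^2\mathcal F\le Cc_3$, and Lemma 5 finishes the proof.

If $\alpha>1/2$, let every doctor comply. Then $\mathcal F\le C\ell_0\le CJ(\bar\ell)$.

If $\alpha\le1/2$, put $\lambda=\lambda(\bar\ell)\le1$ and use three groups of KNN doctors:

| Group | Size | Probability |
|---|---|---|
| Compliant | $\ell_*$ | $\alpha$ |
| Background | $\ell_b=\lceil\lambda^4\bar\ell\rceil$ | $q=\alpha/(4\lambda^3)\le1/4$ |
| Cluster | $\ell_1$ | $1-\alpha-q\ge1/4$ |

Since $\lambda^4\bar\ell\ge1$, we have $\ell_b\le2\lambda^4\bar\ell$. The cluster does not enter the numerator of $\mathcal F$. Hence

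$$\mathcal F\le2q^2\int\frac{w_{\ell_b}^2}{g}+2\mathcal F_*,\qquad \mathcal F_*=\mathbf 1\{\ell_*<\ell_0\}\,\alpha^2\int\frac{w_{\ell_*}^2}{g}.$$

By $g\ge q\phi_{\ell_b}$ and (10), the first term is at most $Cq\ell_b\le CJ(\bar\ell)$. If $\ell_*\le\ell_b$, then $g\ge\alpha\phi_{\ell_*}$ gives $\mathcal F_*\le C\alpha\ell_b\le CJ(\bar\ell)$.

It remains to treat $\ell_b<\ell_*<\ell_0$. We split the integral at $t_0=\bar\ell^{-1/2}$.

For $|t|\ge t_0$, the background gives $g\ge q\sqrt{\ell_b/\ell_*}\,\phi_{\ell_*}$. With $y=\ell_*/\bar\ell$, this part of $\mathcal F_*$ is at most

$$C\,\frac{\alpha^2\ell_*^{3/2}}{q\sqrt{\ell_b}}\,e^{-y/4}\le CJ(\bar\ell)\,y^{3/2}e^{-y/4}\le CJ(\bar\ell).$$

For $|t|<t_0$, the cluster gives $g\ge\frac14\phi_{\ell_1}(t_0)\ge c\sqrt{\ell_1}\,e^{-s/2}\ge c\sqrt{\alpha\ell_1}$. This part of $\mathcal F_*$ is at most

$$C\alpha^{3/2}\ell_*^{3/2}\ell_1^{-1/2}\le C\alpha^{3/2}s\bar\ell\le C\alpha^{4/3}\bar\ell\le CJ(\bar\ell).\qquad∎$$

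**Proof of Theorem 1: upper bound.** Suppose $\Phi\le c_4n^{-\kappa}$. By (4), $1\le\ell^\circ\le L$, so the prescription is valid. Let $\ell,a,\lambda$ be as in Algorithm 2. By (5), $mJ(\ell)\ge1/(2\Phi)$.

*Step 1: the pilot.* Lemma 4 supplies a level $\ell'\le\ell$ with $I_{\ell'}\ge cJ(\ell)$. Using (4),

$$e_{\ell'}^2/a^2\le C\big((\Lambda/s)^{2\gamma}+\Lambda\big)\,\ell^\circ\Phi .\tag{11}$$

If $\alpha\ge m^{-1/2}$, then (5) gives $\ell^\circ\Phi\le1/(m\alpha^{4/3})\le m^{-1/3}$, so the right side of (11) tends to zero. Otherwise $s\ge\epsilon\Lambda/2$. Since $\ell^\circ\Phi=n\Phi^{1/\kappa}/s\le c_4^{1/\kappa}/s$, the right side is then at most $Cc_4^{1/\kappa}$.

For small $c_4$ we conclude that $e_{\ell'}\le a/32\le a_{\ell'}/8$. By Lemma 3, $|\hat\theta-\theta|\le a/16$ with probability at least $1-N^{-2}$.

*Step 2: the score.* Let $\Delta=2B(Ks\ell)+\sqrt\Phi\le C\sqrt\Phi$. Fix a deterministic $\mu$ with $u=\theta-\mu\in[\Delta,a/4]$. Components of size at most $Ks\ell$ have $u/2\le v\le a$.

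Let $\bar V_1$ and $\bar V_2$ be the contributions of these components to $P(a<|Z_j-\mu|\le Ra)$ and $P(|Z_j-\mu|>a)$. Put

$$H=\alpha+\lambda\bar V_1+\lambda a\bar V_2 .$$

By Lemma 2(a,b), these components contribute at least $c_1uH/(2a)$ to $E\psi(Z_j-\mu)$. By Lemma 2(c), the other components subtract at most $c_1u\alpha/(4a)$. Hence

$$E\psi\ge\frac{c_1uH}{4a},\qquad E\psi^2\le4\bar V_1+\lambda^2\bar V_2+\alpha\le\frac{CH}{\lambda}.$$

The last inequality holds because either $\lambda^3=\alpha$, or $\lambda^2=\ell^{-1/2}\le Ca$. Since $|\psi|\le2$, Bernstein's inequality gives

$$P(\Sigma(\mu)\le0)\le e^{-cm(u/a)^2\lambda H}\le e^{-cu^2mJ(\ell)}\le e^{-cu^2/\Phi}.\tag{12}$$

By symmetry, the same bound holds for $P(\Sigma(\theta+u)\ge0)$.

*Step 3: the output.* Call $\mu\in\sqrt\Phi\,\mathbb Z$ *wrong* if $\Delta\le|\mu-\theta|\le a/4$ and $(\theta-\mu)\Sigma(\mu)\le0$. Let $u_*$ be the largest distance from $\theta$ to a wrong point, or zero if there is none. Multiplying (12) by $u^2$ and summing over the grid gives $Eu_*^2\le C\Phi$.

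On the event of Step 1, the search interval contains $[\theta-a/16,\theta+a/16]$ and lies in $[\theta-a/4,\theta+a/4]$. If $u_*+2\Delta>a/16$, the error is at most $a/4\le4(u_*+2\Delta)$.

Otherwise the search interval contains a grid point with $\theta-\mu\in(u_*+\Delta,u_*+2\Delta]$, and this point has positive score. No searched point above $\theta+u_*+\Delta$ has positive score. The error is then at most $u_*+2\Delta$.

The mean squared error for $\theta$ is therefore at most $C\Phi+CN^{-2}\le C\Phi$. Adding the rounding error completes the proof. ∎

**Proof of Corollary 1.** The first entry of (2) is $O(N^{-\kappa})$ exactly when $\alpha$ is bounded away from zero. The second entry exceeds $N^{-\kappa}$ by a power of $N$, since $m\le N^{\kappa-\epsilon}$. So does $n^{-\kappa}$, since $m\ge N^\epsilon$. This proves (i).

After multiplication by $n^\kappa$, the two entries of (2) are fixed positive powers of

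$$\frac{s\,m^{1/3}}{(\alpha m)^{4/3}}\qquad\text{and}\qquad\frac{s\,n^{\kappa/3}}{(\alpha m)^{4/3}}.$$

For $\alpha\ge m^{-1/2}$, both conditions in (ii) hold. For $1/N\le\alpha<m^{-1/2}$, $s$ is of order $\Lambda$, and the two conditions are equivalent. ∎

**Proof of Theorem 2.** (i) At the level attaining $\mathcal E=\mathcal E(\pi)$, (4) and $\gamma\le1$ give $e_\ell^2\le C\Lambda^2\mathcal E$. Since $a_\ell^2\ge cn^{-\kappa}$, the hypothesis makes Lemma 3 applicable, and the bound follows.

(ii) Let $\delta^2=c_3\min\{\mathcal E/\Lambda^2,n^{-\kappa}\}$ with $c_3$ small. By (4), $\ell_0\ge\Lambda^2$ in Lemma 5. Sizes below $\ell_0$ belong to levels $\ell<2\ell_0$. Such levels have $(\ell/n)^{2\gamma}\le\mathcal E/2$, and hence $I_\ell\le2/(m\mathcal E)$.

For a level with $\pi_\ell>0$, let $g_\ell=\sum_{\ell/2<i\le\ell}\pi(i)\phi_i$. Every size $i\le\ell/2$ satisfies $\phi_i\ge\sqrt{i/\ell}\;g_\ell/\pi_\ell$. Summing over sizes gives

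$$g\ge\frac{\Gamma_\ell}{\pi_\ell\sqrt{2\ell}}\,g_\ell .$$

Consequently,

$$\int\frac{\big(\sum_{\ell/2<i\le\ell}\pi(i)w_i\big)^2}{g}\le\frac{\pi_\ell\sqrt{2\ell}}{\Gamma_\ell}\,\ell\int g_\ell(t)\sinh^2(\sqrt\ell\,t)\,dt\le CI_\ell .$$

There are $O(\Lambda)$ levels, so Minkowski's inequality gives $\mathcal F\le C\Lambda^2/(m\mathcal E)$. Thus $m\delta^2\mathcal F\le Cc_3$. Lemma 5 and Proposition 1 complete the proof. ∎
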